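\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fw}{F_{\mathrm{weighted}}}
\newcommand{\nstar}{n^{\star}}
\newcommand{\Lstar}{L^{\star}_{D}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Recovery Thresholds for Weighted Data Selection\\ in Neural Networks: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many weighted examples a neural network must retain when its
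representation is trained along with its head. For a linear head with $d$
fixed features and $m$ outputs, Zhang showed that $(m+1)d$ examples recover the
optimal loss of any dataset. We consider networks of fixed depth and widths,
with inputs in $[-1,1]^d$, bounded parameters, square loss and the
minimum-norm empirical risk minimizer. Three regimes occur. Among analytic
activations, a finite exact recovery threshold exists precisely for
polynomials. For $\tanh$, sigmoid, softplus and SiLU, the budget that
guarantees loss ratio $1+\eps$ on every dataset is $\Theta(m\log^d(1/\eps))$
for small $\eps$. For ReLU with $d\ge2$ and at least four first-layer neurons,
no finite budget guarantees any finite ratio. The first statement follows from
a converse to the linear theory: an analytic model that is closed under
shrinking and negating its output has an exact threshold if and only if it is
a constrained linear head on finitely many fixed features. The upper bound in
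the second holds for every analytic model and preserves the loss at all
parameters. It rests on a barycentric spanner theorem for analytic families.
The matching lower bound holds even though only a minimizer has to be
reproduced. The constants depend on $d$ and on the hidden architecture.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data can be discarded safely when retraining on the remainder gives an equally
good fit.

\citet{HMSYlong,HMSYnote} made this a worst-case problem. A learning rule is
fixed. A selector inspects a dataset and keeps $n$ examples with nonnegative
weights. The model trained on them is scored by its loss on the whole dataset,
divided by the optimal loss. In linear regression this ratio reaches $1$ at a
finite budget. They showed that $2d$ examples suffice for scalar labels, and
\citet{ZhangVector} proved that the threshold for $m$ outputs is $(m+1)d$.
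Thus a linear head on a frozen representation needs about one example per
parameter. The reason is convexity: a selection that keeps the gradient zero
keeps a global minimizer. This reason disappears once the representation is
trained, which raises the following question.
\begin{quote}\itshape
Does a network that learns its features still have a budget, independent of
the dataset, at which selection loses nothing? If not, what budget guarantees
the ratio $1+\eps$?
\end{quote}

We study the networks $g$ given by
\[
 h_0=x\in[-1,1]^d,\qquad h_j=\sigma(W_jh_{j-1}+b_j)\in\R^{w_j},\qquad
 g_\theta(x)=W_{L+1}h_L+b_{L+1}\in\R^m,
\]
with $L\ge1$ hidden layers and all weights and biases in $[-\rho,\rho]$, where
$\rho>0$. We call $(d,\sigma,w_1,\dots,w_L,\rho)$ the \emph{body} of the
network. Let $\Fw(g,n)$ be the worst-case ratio at budget $n$, as defined in
Section~\ref{sec:prelim}. Let $\nstar(g,\eps)$ be the least $n$ with
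$\Fw(g,n)\le1+\eps$, and let $\nstar(g)=\nstar(g,0)$ be the exact threshold.

\paragraph{Contributions.} For networks, the constants $c,C>0$ depend only on
the body. They do not depend on $m$, on $\eps$ or on the dataset.
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{Exact thresholds} (Theorem~\ref{thm:exact},
Corollary~\ref{cor:poly}). For analytic $\sigma$, the threshold $\nstar(g)$ is
finite if and only if $\sigma$ is a polynomial. More generally, among analytic
models with a scalable output, only linear heads on fixed features, possibly
constrained, have an exact threshold. A single $\tanh$ neuron on the line has
none.
\item \textbf{The budget for smooth networks} (Theorems~\ref{thm:upper}
and~\ref{thm:lower}). For $\tanh$, sigmoid, softplus and SiLU, at every depth
and width,
\[
 c\,m\log^d(1/\eps)\le\nstar(g,\eps)\le C\,m\log^d(1/\eps)
 \qquad\text{for }0<\eps\le(2m)^{-C}.
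\]
The upper bound holds for all $\eps\le\frac12$ and all analytic models. The
exponent is the input dimension, however many parameters the network has.
\item \textbf{ReLU networks} (Theorem~\ref{thm:relu}). For ReLU and leaky
ReLU with $d\ge2$ and $w_1\ge4$, we have $\Fw(g,n)=\infty$ for every $n$, at
every depth.
\item \textbf{Analytic spanners} (Theorem~\ref{thm:spanner}). Locally, any
bounded set of scalar multiples of members of an analytic family is generated
by boundedly many of its own elements, with bounded analytic coefficients.
\end{itemize}
Table~\ref{tab:main} places these results next to the linear case.

\begin{table}[ht]
\caption{Worst-case budgets with $d$ inputs and $m$ outputs, for small $\eps$.}
\label{tab:main}
\begin{center}
\begin{tabular}{lll}
\bf model & \bf ratio $1$ & \bf ratio $1+\eps$\\ \hline\\[-8pt]
linear regression \citep{ZhangVector} & $(m+1)d$ & $(m+1)d$\\
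polynomial activation & $O(m)$ & $O(m)$\\
any other analytic activation & $\infty$ & $O(m\log^d(1/\eps))$\\
\quad $\tanh$, sigmoid, softplus, SiLU & $\infty$ & $\Theta(m\log^d(1/\eps))$\\
ReLU, $d\ge2$, $w_1\ge4$ & $\infty$ & $\infty$, for every $\eps$
\end{tabular}
\end{center}
\end{table}

\paragraph{Techniques.} Matching low-order moments approximates an analytic
loss up to a small additive error. A ratio needs more, because the optimal
loss can be arbitrarily small. We divide each residual function by its own
root-mean-square size on the dataset. The \emph{spanner theorem} expresses all
these normalized functions through boundedly many of them, and we match
moments of the latter. For the analytic lower bounds we construct labels that
are almost uncorrelated with every network, although every small weighted
subset is strongly correlated with some network. A pigeonhole argument gives
the first property. A \emph{Hankel determinant recursion} gives the second at
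the sharp scale. For ReLU, an \emph{intermediate value argument} on two
concentric circles produces data that cannot be fitted although any $n+1$ of
its points can. It requires no description of the functions that a deep
network computes.

\subsection{Related work}

\emph{Data selection.} The problem is due to \citet{HMSYlong,HMSYnote}, and
our starting point is \citet{ZhangVector}. \citet{ZhangScalar} and
\citet{LiuWang} determine values of the scalar linear profile below its
threshold. These regression results all concern convex losses. The easy
direction of Theorem~\ref{thm:exact} is the standard Carath\'eodory summary for
least squares; see \citet{MJF}.

\emph{Nonlinear models.} The closest upper bound is that of \citet{WLPCZ}.
They match moments, following \citet{Tchakaloff}, and obtain additive error
$\eps$ for analytic losses from polylogarithmically many points. We use the
same compression step. Our addition is the normalization that makes the error
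multiplicative, uniformly over datasets. Their lower bound concerns summaries
that must serve all smooth symmetric functions, so it does not restrict a
selection made for one learner. \citet{TJF} construct coresets for regularized
single neurons. Finite sampling results for analytic models
\citep{Sontag,GT} concern identifying a model from its values, while our
inputs and labels are arbitrary. \citet{Mussay} observe that a ReLU can isolate
a point, which excludes multiplicative approximation at all parameters. Such an
argument says nothing about selection: halfspaces also isolate points, yet
$d+1$ examples determine the max-margin classifier \citep{HMSYlong}.

\emph{Borrowed tools.} Barycentric spanners in finite dimension are due to
\citet{AK}. Our analytic version uses a normal form from \citet{DvdD} and
Grauert--Hironaka division \citep[see][]{dJP}. The role of Helly-type
obstructions in optimization and learning is known \citep{Amenta,BHMZ}, and
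Lemma~\ref{lem:helly} adapts it to ratios. Extracting monomials from a neuron
by differentiation is the idea behind the universal approximation theorem of
\citet{LLPS}.

\paragraph{Organization.} Sections~\ref{sec:prelim}--\ref{sec:relu} contain
the statements and outline the arguments. The complete proofs follow in
Appendices~\ref{app:prelim}--\ref{app:relu}, in the same order.

\section{Recovery obstructions and proof architecture}\label{sec:prelim}

Let $X=[-1,1]^d$. A \emph{model} is a continuous map
$g\colon X\times\Theta\to\R^m$, where $\Theta\subset\R^p$ is compact and
nonempty. We write $g_\theta=g(\cdot,\theta)$, with coordinates
$g_{\theta,l}$. The model is \emph{analytic} if $g$ extends real-analytically
to a neighborhood of $X\times\Theta$. It is \emph{scalable} if the class
$\{g_\theta\}$ is closed under multiplication by every $t\in[-1,1]$. Networks
are scalable, and they are analytic when $\sigma$ is real-analytic on $\R$.

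A dataset is a finite sequence $D=((x_i,y_i))_{i=1}^N$ in $X\times\R^m$, with
repetitions allowed. For a probability vector $c$, put
\[
 F_c(\theta)=\sum_ic_i\norm{g_\theta(x_i)-y_i}_2^2 .
\]
Uniform weights give the full loss $L_D$, with minimum $\Lstar$. The learner
$A$ returns the minimizer of least Euclidean norm, and resolves any remaining
tie lexicographically. We only use that it returns the least minimizer in a
fixed total order $\prec$ on $\Theta$, so other regularizers may replace the
norm. Define
\[
 R_D(n)=\inf_{|\supp c|\le n}\frac{L_D(A(F_c))}{\Lstar},
 \qquad \Fw(g,n)=\sup_DR_D(n),
\]
with $0/0=1$ and $a/0=\infty$ for $a>0$.

\paragraph{Local fits without a global fit.} A set of examples is
\emph{realizable} if some $g_\theta$ fits all of them exactly.

\begin{lemma}[Helly obstruction]\label{lem:helly}
Suppose a finite set of examples is not realizable, but all its subsets of
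size at most $n+1$ are. Then $\Fw(g,n)=\infty$. The ratios are unbounded even
over datasets with $\Lstar>0$.
\end{lemma}

\paragraph{Local correlation without global correlation.} Let $g$ be
analytic. By compactness and Cauchy's estimates, there are $s\in(0,1]$ and
$B\ge1$ such that for all $\theta$ and $l$,
\begin{equation}\label{eq:taylor}
 g_{\theta,l}(su)=\sum_\alpha a_\alpha u^\alpha\quad(u\in X),
 \qquad \sum_\alpha|a_\alpha|8^{|\alpha|}\le B .
\end{equation}
For a network, $s$ and $B$ depend only on the body. A \emph{design} is a list
$(u_i,v_i)_{i=1}^N$ with $u_i\in X$, $v_i\in\R^m$ and $\norm{v_i}_2\le2$. Put
\[
 \Delta(\nu)=\max_\theta\Bigl|\sum_i\nu_i\langle v_i,g_\theta(su_i)\rangle\Bigr|,
 \qquad
 \delta_n=\min\{\Delta(\nu):\norm\nu_1=1,\ |\supp\nu|\le n\}.
\]

\begin{lemma}[Cancellation obstruction]\label{lem:cancel}
Let $g$ be analytic and scalable, and let $k\ge1$ be an integer. Suppose a
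design of size $N=4m(k+1)^d$ satisfies
\begin{equation}\label{eq:cancel}
 4^k\delta_n^4\ge2^{10}m^3B^5N .
\end{equation}
Then $\Fw(g,n)\ge1+8^{-k}$. This holds however the learner breaks ties.
\end{lemma}

\paragraph{Proof routes.} Lemma~\ref{lem:cancel} leads to
Theorems~\ref{thm:exact} and~\ref{thm:lower}. Theorem~\ref{thm:spanner} leads
to Theorem~\ref{thm:upper}. Lemma~\ref{lem:helly} leads to
Theorem~\ref{thm:relu}. The three routes can be read independently.

\section{Exact thresholds require fixed features}\label{sec:exact}

The \emph{rank} of a model is the dimension of the span of all the functions
$g_{\theta,l}$ on $X$. The rank is at most $r$ exactly when
$g_\theta(x)=W(\theta)\Phi(x)$ for one feature map $\Phi\colon X\to\R^r$ and
some matrices $W(\theta)$.

\begin{theorem}[Exact thresholds]\label{thm:exact}
An analytic scalable model has $\nstar(g)<\infty$ if and only if its rank $r$
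is finite. In that case $\nstar(g)\le mr+\binom{r+1}2+1$.
\end{theorem}

\begin{proof}[Proof sketch]
In finite rank, finitely many moments determine the objective up to a
constant. In infinite rank, fix $n$ independent functions of the model. At $N$
random points, all their $n\times n$ evaluation determinants are at least an
inverse power of $N$. The same is then true of $\delta_n$. Since $N$ is
polynomial in $k$, condition \eqref{eq:cancel} holds for large $k$.
\end{proof}

\begin{corollary}\label{cor:poly}
A network with real-analytic activation $\sigma$ has a finite exact threshold
if and only if $\sigma$ is a polynomial.
\end{corollary}

By \citet{LLPS}, the analytic activations that allow lossless selection are
therefore exactly those that fail to give universal approximation with one
hidden layer.

\section{Spanners for analytic families}\label{sec:spanner}

A compact subset of a finite-dimensional space contains boundedly many
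elements that generate the rest with coefficients in $[-1,1]$. An analytic
family usually spans an infinite-dimensional space. The conclusion survives if
the coefficients are allowed to be analytic functions. For a power series
$q=\sum_\alpha q_\alpha x^\alpha$, write
$\norm q_r=\sum_\alpha|q_\alpha|r^{|\alpha|}$.

\begin{theorem}[Analytic spanner]\label{thm:spanner}
Let $f(x,\theta)$ be real-analytic near the origin of $\R^d\times\R^p$. There
is an integer $K\ge1$ such that the Taylor series of $f$ converges absolutely
to $f$ on $[-1/K,1/K]^{d+p}$ and the following holds. Let
$T\subseteq[-1/K,1/K]^p$ be nonempty, let $t\colon T\to\R$ be any bounded
function, and put $f_\theta=t(\theta)f(\cdot,\theta)$. Then there are
$\theta_1,\dots,\theta_K\in T$ such that every $\theta\in T$ satisfies
\[
 f_\theta=\sum_{a=1}^Kq_af_{\theta_a}
 \quad\text{for some power series $q_a(x)$ with }\norm{q_a}_{1/K}\le K .
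\]
\end{theorem}

The point is that $K$ does not depend on $t$ or on its bound. In our
application $t$ carries the dependence on the dataset.

\begin{proof}[Proof sketch]
Take counterexamples with $K\to\infty$. Choose a nearly largest $f_\theta$ and
divide all the others by it. Choose a nearly largest remainder and divide
again. Since each new divisor is nearly largest, the quotients stay bounded.
The remainders again belong to an analytic family, so each normalized divisor
has a nonzero limit along a subsequence. The initial monomial of this limit is
divisible by none of the earlier ones. Dickson's lemma shows that this cannot
continue forever.
\end{proof}

\section{The approximate recovery budget
\texorpdfstring{$m\log^d(1/\eps)$}{}}\label{sec:budget}

\paragraph{Upper bound: normalized moment matching.}

\begin{theorem}[Multiplicative compression]\label{thm:upper}
For every analytic model there is a constant $C$ with the following property.
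For every dataset $D$ and $0<\eps\le\frac12$, some probability vector $c$ with
$|\supp c|\le Cm\log^d(1/\eps)$ satisfies
\[
 |F_c(\theta)-L_D(\theta)|\le\tfrac\eps3L_D(\theta)
 \qquad\text{for all }\theta\in\Theta .
\]
Hence $\nstar(g,\eps)\le Cm\log^d(1/\eps)$. For a network, $C$ depends only on
the body.
\end{theorem}

No bound on the labels and no lower bound on $\Lstar$ is assumed. The theorem
also covers architectures built from softmax attention, GELU, and
normalization layers with a positive stabilizing constant.

\begin{proof}[Proof sketch]
Let $\theta^\circ$ minimize $L_D$. Apply Theorem~\ref{thm:spanner} on finitely
many boxes to $g_\theta-g_{\theta^\circ}$, with $t(\theta)$ close to
$L_D(\theta)^{-1/2}$. The generators have bounded mean square on $D$. Match the
means of their pairwise products against all monomials of degree at most $k$.
This costs $O(mk^d)$ points and leaves relative error $O(2^{-k})$.
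\end{proof}

\paragraph{Lower bound: designs with no short dependence.} Let $\sigma_j$ be
the Taylor coefficients of $\sigma$ at $0$. We assume that for some $c_0>0$,
\begin{equation}\label{eq:coeff}
 \max\{|\sigma_j|,|\sigma_{j+1}|\}\ge c_0^{\,j+1}\qquad\text{for all }j\ge0 .
\end{equation}
For $\tanh$ and odd $j$, the partial fraction expansion gives
$|\sigma_j|=2(2/\pi)^{j+1}\sum_{i\ge0}(2i+1)^{-j-1}$. So \eqref{eq:coeff} holds
for $\tanh$ and for the sigmoid $\frac12+\frac12\tanh\frac x2$. It also holds
for softplus, an antiderivative of the sigmoid, and for SiLU, which is $x$
times the sigmoid.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\sigma$ be real-analytic and satisfy \eqref{eq:coeff}. For every body
with activation $\sigma$ there is a constant $C$ such that for all $m,n\ge1$,
\[
 \Fw(g,n)\ge1+(2m)^{-C}\exp\bigl(-C(n/m)^{1/d}\bigr).
\]
Hence $\nstar(g,\eps)\ge(2C)^{-d}m\log^d(1/\eps)$ for $0<\eps\le(2m)^{-2C}$.
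\end{theorem}

\begin{proof}[Proof sketch]
Put $J=\lceil2n/m\rceil$. We choose locations at which every signed measure on
$J$ points has a large moment of degree $O(J^{1/d})$. Random points have large
Vandermonde determinants, and a Hankel matrix converts these into the required
bound on moments. We then place $m$ randomly perturbed coordinate vectors at
each location. To have small moments, a combination must now use $J$ locations
and satisfy $mJ\ge2n$ random conditions with only $n$ coefficients. Finally, a
single neuron detects any large moment, and Lemma~\ref{lem:cancel} applies.
\end{proof}

For fixed $m$ and large $n$, the two theorems give
$\Fw(g,n)=1+\exp(-\Theta(n^{1/d}))$.

\section{ReLU networks have no finite ratio}\label{sec:relu}

\begin{theorem}\label{thm:relu}
Let $\sigma(x)=\max\{x,ax\}$ with $0\le a<1$, and let $d\ge2$ and $w_1\ge4$.
For all depths, all remaining widths, all $\rho>0$ and all $m,n\ge1$, we have
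$\Fw(g,n)=\infty$. The ratios are unbounded even over datasets with
$\Lstar>0$.
\end{theorem}

\begin{proof}[Proof sketch]
Label the unit circle $0$ and the circle of radius $s$ with $1$. Let $e(s)$ be
the least fraction of directions in which a network must err. Then $e(1)=1$,
and a thin ridge gives $e(s)\to0$ as $s\to0$. The function $e$ is continuous
because a network has boundedly many affine pieces. So $0<e(s)<1/(n+1)$ for
some $s$. A fine sample of the two circles is then not realizable, while a
random rotation of one good network fits any $n+1$ given points.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

Linear regression is both convex and of finite rank. Theorem~\ref{thm:exact}
shows that, for analytic scalable models, the second property decides whether
an exact threshold exists. The factor $m$ in the linear threshold persists for
smooth networks. The factor $d$ is replaced by the number of monomials of
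degree about $\log(1/\eps)$.

Our results concern global minimizers over a bounded parameter set. They make
no claim about gradient descent or about test error. The constant in
Theorem~\ref{thm:upper} comes from a proof by contradiction and is not
explicit. It cannot be bounded in terms of $d$, $m$ and $p$ alone
(Remark~\ref{rem:constant}).

\paragraph{Open problems.}
(1)~\emph{Effective constants.} How does the smallest budget with a finite
ratio grow with the width and depth of a $\tanh$ network?
(2)~\emph{Entire activations.} For GELU, our bounds differ by a factor
$(\log\log(1/\eps))^d$ (Remark~\ref{rem:gelu}). Which one is sharp?
(3)~\emph{Small ReLU networks.} Determine the profile when $d=1$ or $w_1\le3$.

\subsection{Conclusion}

Once the representation is trained, the activation determines what selection
can guarantee. Polynomial networks allow exact recovery. Networks with
$\tanh$, sigmoid, softplus or SiLU need $\Theta(m\log^d(1/\eps))$ examples for
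the ratio $1+\eps$. ReLU networks, apart from the small cases above, admit no
multiplicative guarantee at any fixed budget.

\subsection*{Proofs and external inputs}
Beyond elementary analysis, the appendices use Carath\'eodory's theorem,
Weierstrass preparation, the Noetherian property of rings of convergent power
series, Krull's intersection theorem, Dickson's lemma, and the two-constants
theorem. For the algebraic results see \citet{dJP}, and for the last see
\citet{Ransford}.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
Pass to a minimal unrealizable subset $S$. Then $|S|\ge n+2$. For $z\in S$, let
$\theta_z$ be the $\prec$-least parameter that fits $S\setminus\{z\}$. These
parameters are distinct, because none fits all of $S$. Choose $z$ for which
$\theta_z$ is $\prec$-largest.

Consider a selection with support $T\subset S$ and $|T|\le n$. Since $T$ is
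realizable, the learner returns the least parameter $\theta_T$ that fits $T$,
whatever the weights are. We claim that $\theta_T$ fails to fit
$S\setminus\{z\}$. If $z\in T$, this holds because $S$ is unrealizable. If
$z\notin T$, choose $z'\in S\setminus T$ with $z'\ne z$. Then
$\theta_T\preceq\theta_{z'}\prec\theta_z$, and the claim follows from the
minimality of $\theta_z$. There are finitely many sets $T$. So the total loss
of every $\theta_T$ on $S\setminus\{z\}$ is at least some $\eta>0$.

Let $D$ contain one copy of $z$ and $M$ copies of every other point of $S$.
Then $\Lstar>0$, as $\Theta$ is compact. The total loss of $\theta_z$ on $D$
does not depend on $M$. Every selection has total loss at least $M\eta$. Hence
$R_D(n)\to\infty$ as $M\to\infty$.
\end{proof}

\begin{remark}\label{rem:constant}
Take distinct $x_1,\dots,x_N\in[-1,1]=\Theta$ with Lagrange basis polynomials
$P_i$, and put $g_\theta(x)=\sum_iP_i(x)\prod_{j\ne i}(\theta-x_j)$. The
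examples $(x_i,0)$ form a minimal unrealizable set. So this polynomial model
with $d=m=p=1$ has $\Fw(g,n)=\infty$ for all $n\le N-2$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
\emph{The dataset.} To each $\omega\in\{0,1,\dots,2^k\}^N$ attach the moments
$\sum_i\omega_iv_{il}u_i^\alpha$ with $l\le m$ and $|\alpha|\le k$. There are
at most $m(k+1)^d=N/4$ moments, and each lies in $[-2N2^k,2N2^k]$. Cut this
range into $16^k$ equal intervals. There are more than $(16^k)^{N/4}$ vectors,
so two of them have all corresponding moments in the same intervals. Their
difference is an integer vector $\omega\ne0$ with $\norm\omega_\infty\le2^k$.
Its moments have modulus at most $4N8^{-k}$. Splitting \eqref{eq:taylor} at
degree $k$ gives
\begin{equation}\label{eq:small}
 \Delta(\omega)\le mB\bigl(4N8^{-k}+2N2^k8^{-k}\bigr)\le6mBN4^{-k}.
\end{equation}
Let $D$ contain $|\omega_i|$ copies of $(su_i,\sgn(\omega_i)v_i)$ for each $i$.

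\emph{Every selection returns a large predictor.} Below we evaluate losses at
predictors $h$, and $0$ is the zero predictor. Fix a selection of budget $n$.
Let $c_i$ be its total weight on the copies of example $i$, and put
$\nu_i=\sgn(\omega_i)c_i$. Then
\[
 F_c(h)-F_c(0)=\sum_ic_i\norm{h(su_i)}^2-2\sum_i\nu_i\langle v_i,h(su_i)\rangle .
\]
Put $G=mB^2\ge1$. By \eqref{eq:taylor}, $\norm{g_\theta(su)}^2\le G$, so
$\delta_n\le2\sqrt G$ and $t=\delta_n/(2G)\le1$. Take $\theta$ attaining
$\Delta(\nu)\ge\delta_n$. One of the predictors $h=\pm tg_\theta$ has
\[
 F_c(h)-F_c(0)\le t^2G-2t\delta_n\le-\delta_n^2/(2G).
\]
Both belong to the model, so the returned predictor $\hat h$ obeys the same
bound. On the other hand,
$F_c(\hat h)-F_c(0)\ge-4\max_{i:c_i>0}\norm{\hat h(su_i)}$. Hence
$\norm{\hat h(su_i)}\ge\delta_n^2/(8G)$ for some $i$ with $\omega_i\ne0$.

\emph{A large predictor is bad on $D$.} By \eqref{eq:small} and
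\eqref{eq:cancel},
\[
 \norm\omega_1\bigl(L_D(\hat h)-L_D(0)\bigr)
 \ge\frac{\delta_n^4}{64G^2}-2\Delta(\omega)
 \ge(16-12)\,mBN4^{-k}.
\]
Since $\norm\omega_1\le N2^k$, we get $L_D(\hat h)\ge L_D(0)+4\cdot8^{-k}$.
Finally, $\Lstar\le L_D(0)\le4$.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose $g_\theta=W(\theta)\Phi$ with $\Phi\colon X\to\R^r$. Up to an additive
constant, $F_c$ is determined by $\sum_ic_i\Phi(x_i)\Phi(x_i)^\top$ and
$\sum_ic_iy_i\Phi(x_i)^\top$. By Carath\'eodory's theorem, some probability
vector with support at most $\binom{r+1}2+mr+1$ gives these matrices their
full-data values. Then $F_c$ and $L_D$ have the same minimizers.

Now suppose the rank is infinite, and fix $n$. For some coordinate $l$, there
are $n$ linearly independent functions $g_{\theta_a,l}$. By the identity
theorem, the functions $h_a(u)=g_{\theta_a,l}(su)$ are independent on $X$ as
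well. Hence $P(u_1,\dots,u_n)=\det(h_a(u_b))_{a,b}$ is analytic near $X^n$, and
its germ is nonzero at every point of $X^n$.

By Weierstrass preparation, near each point and after a linear change of
variables, $P$ is a nonvanishing function times a monic polynomial in one
variable. If that polynomial has degree $e\ge1$, it has modulus at most $\tau$
on a set of length at most $2e\tau^{1/e}$. Fubini's theorem and compactness
give $C,\gamma>0$ such that $\Pr(|P|\le\tau)\le C\tau^\gamma$ for a uniform
point of $X^n$ and all $\tau>0$.

Draw $N=4m(k+1)^d\ge n$ independent uniform points of $X$. By a union bound,
with positive probability $|P|\ge(2CN^n)^{-1/\gamma}$ on all $n$-tuples with
distinct indices. Fix such points and put $v_i=e_l$. The functions $h_a$ are
bounded, so Cramer's rule gives $\delta_n\ge c'N^{-n/\gamma}$, with $c'>0$
independent of $k$. Thus \eqref{eq:cancel} holds for large $k$, and
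$\Fw(g,n)>1$.
\end{proof}

\begin{lemma}[One path through the network]\label{lem:path}
Let $\sigma$ be real-analytic and nonconstant. There is a real-analytic
$\psi$, depending only on the body, with $\psi'(0)\ne0$ and the following
property. For every $l$ and all $(a,\mathbf w,b)\in[-\rho,\rho]^{d+2}$, the
network computes $\psi(a\,\sigma(\mathbf w\cdot x+b))\,e_l$. For
$j\ge|\alpha|$, the Taylor coefficient of $a\,\mathbf w^\alpha b^{j-|\alpha|}$
in its $l$-th coordinate is
\begin{equation}\label{eq:extract}
 \psi'(0)\,\sigma_j\,\frac{j!}{\alpha!\,(j-|\alpha|)!}\,x^\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Keep one neuron in each layer, and set the weights of all other edges to zero.
Let $a$ be the weight leaving the first neuron. Give the later edges of the
path weight $\rho$, and set the output biases to zero. The zeros of $\sigma'$
are isolated. So we can choose the biases in layers $2,\dots,L$, in this order,
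such that $\sigma'$ is nonzero at each preactivation when $a=0$. The chain rule
gives $\psi'(0)\ne0$. The term linear in $a$ is
$a\psi'(0)\sigma(\mathbf w\cdot x+b)$, and expanding it gives
\eqref{eq:extract}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
If $\sigma$ is a polynomial, all outputs are polynomials of bounded degree.
The rank is then bounded in terms of the body. Conversely, suppose the rank is
finite. A finite-dimensional space of functions is closed under pointwise
limits, so the span of the outputs contains all the coefficients
\eqref{eq:extract}. It therefore contains $x_1^j$ whenever $\sigma_j\ne0$.
Only finitely many $\sigma_j$ can be nonzero, and $\sigma$ is a polynomial.
Now apply Theorem~\ref{thm:exact}.
\end{proof}

\section{Proof of Theorem~\ref{thm:spanner}}\label{app:spanner}

A \emph{convergent series} is a real power series that converges near the
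origin, and $\N$ includes $0$. Fix $\kappa\in[1,\infty)^d$ with rationally
independent entries. For $0<r<1$, put
$|h|_r=\sum_\alpha|h_\alpha|r^{\kappa\cdot\alpha}$. This norm is
submultiplicative and nondecreasing in $r$. For fixed $r$ and large $K$, we
have $\norm h_{1/K}\le|h|_r$ for all $h$. The \emph{initial exponent} of
$h\ne0$ is the unique $\alpha$ with $h_\alpha\ne0$ that minimizes
$\kappa\cdot\alpha$. A series in $(x,\zeta)$ \emph{avoids} a set
$\Sigma\subseteq\N^d$ if its coefficient of $x^\alpha$ vanishes for each
$\alpha\in\Sigma$.

\subsection{Two classical lemmas}

We include proofs in order to have the precise forms that we need.

\begin{lemma}[Normal form]\label{lem:normal}
Let $H=\sum_\alpha H_\alpha(\zeta)x^\alpha$ be convergent. There are a finite
set $E\subset\N^d$ and convergent series $U_\alpha(x,\zeta)$ such that
$H=\sum_{\alpha\in E}H_\alpha U_\alpha$ and each $U_\alpha-x^\alpha$ avoids $E$.
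\end{lemma}

\begin{proof}
The ring of convergent series in $\zeta$ is Noetherian. So finitely many
$H_\alpha$, indexed by a set $E$, generate the ideal of all the coefficients.
Let $I$ be the ideal that they generate in the local ring of convergent series
in $(x,\zeta)$, and let $\mathfrak m$ be the maximal ideal of that ring. Every
truncation of $H$ in $x$ lies in $I$. By Krull's intersection theorem,
$H\in\bigcap_j(I+\mathfrak m^j)=I$. Write $H=\sum_{\alpha\in E}H_\alpha V_\alpha$.
Let $U_\alpha$ be $x^\alpha$ plus the part of $V_\alpha$ with $x$-exponents
outside $E$. Comparing coefficients inside and outside $E$ gives the identity.
\end{proof}

\begin{lemma}[Division with parameters]\label{lem:division}
Let $G_1,\dots,G_j,H$ be convergent series in $(x,\zeta)$. Suppose that
$G_a(\cdot,0)\ne0$ has initial exponent $\alpha_a$. For every sufficiently
small $r$, there are a constant $C'$ and convergent series $Q_a,H'$ such that
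$H=\sum_aQ_aG_a+H'$, the series $H'$ avoids $\bigcup_a(\alpha_a+\N^d)$, and
\[
 |Q_a(\cdot,\zeta)|_r,\ |H'(\cdot,\zeta)|_r\ \le\ C'|H(\cdot,\zeta)|_r
 \qquad\text{for all $\zeta$ near }0 .
\]
\end{lemma}

\begin{proof}
Rescale $G_a$ so that the initial coefficient of $G_a(\cdot,0)$ is $1$. Work in
the Banach algebra of series with norm
$\norm h=\sum|h_{\alpha\beta}|r^{\kappa\cdot\alpha}\tau^{|\beta|}$, where
$\beta$ is the exponent of $\zeta$. For small $r$, and then small $\tau$, it
contains $H$ and
$\norm{G_a-x^{\alpha_a}}\le\frac12r^{\kappa\cdot\alpha_a}$ for all $a$.

Assign each monomial to the first $a$ for which $x^{\alpha_a}$ divides it, and
to $0$ if there is none. This defines linear maps $\pi_a$ with
\[
 h=\pi_0h+\sum_{a\ge1}x^{\alpha_a}\pi_ah,\qquad
 \norm h=\norm{\pi_0h}+\sum_{a\ge1}r^{\kappa\cdot\alpha_a}\norm{\pi_ah}.
\]
The operator $Sh=\sum_{a\ge1}(x^{\alpha_a}-G_a)\pi_ah$ has norm at most
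$\frac12$. Put $h=\sum_{i\ge0}S^iH$. Then
$H=h-Sh=\pi_0h+\sum_aG_a\pi_ah$. Take $Q_a=\pi_ah$ and $H'=\pi_0h$.

Substituting a value $\zeta$ with $\norm\zeta_\infty\le\tau$ commutes with each
$\pi_a$. It turns $S$ into an operator of norm at most $\frac12$ for
$|\cdot|_r$. Hence $|h(\cdot,\zeta)|_r\le2|H(\cdot,\zeta)|_r$, which gives the
estimates.
\end{proof}

\subsection{Greedy division}

Suppose the theorem fails. Then for every large $K$ there is a counterexample
$(T_K,t_K)$. Write $f_{K,\theta}=t_K(\theta)f(\cdot,\theta)$ for
$\theta\in T_K$. The sets $T_K$ shrink to the origin.

A \emph{stage of length $j$} consists of an infinite set of indices $K$,
points $\theta_{K,1},\dots,\theta_{K,j}\in T_K$, a sequence $\xi_K\to0$ in some
Euclidean space, constants $r$ and $C$, and convergent series
$G_1(x,\xi),\dots,G_j(x,\xi)$ and $H(x,\theta,\xi)$. The constants and the
series do not depend on $K$. Put
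\[
 H_{K,\theta}=t_K(\theta)H(\cdot,\theta,\xi_K),\qquad
 \lambda_K=\sup_{\theta\in T_K}|H_{K,\theta}|_r .
\]
We take $r$ small and the indices large, so that $\lambda_K<\infty$. Call a
series \emph{$C$-generated} if it equals $\sum_{a\le j}q_af_{K,\theta_{K,a}}$
with all $|q_a|_r\le C$. We require three properties.
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(S1)] Each $G_a(\cdot,0)$ is nonzero, and the initial exponents satisfy
$\alpha_b\notin\alpha_a+\N^d$ for $a<b$. The series $H$ avoids
$\Sigma_j=\bigcup_{a\le j}(\alpha_a+\N^d)$.
\item[(S2)] $f_{K,\theta}-H_{K,\theta}$ is $C$-generated for all $\theta\in T_K$.
\item[(S3)] $\lambda_KG_a(\cdot,\xi_K)$ is $C$-generated for all $a\le j$.
\end{itemize}
These properties survive a decrease of $r$, which decreases both $\lambda_K$
and the norms of the multipliers. Taking $H=f$ gives a stage of length $0$. We
show that every stage extends to a longer one with the same
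$\alpha_1,\dots,\alpha_j$.

\emph{A new divisor.} Apply Lemma~\ref{lem:normal} to $H$, with
$\zeta=(\theta,\xi)$. Decrease $r$ so that the norms
$|U_\alpha(\cdot,\zeta)|_r$ are bounded for $\zeta$ near $0$. If $\lambda_K=0$
for a large $K$, then (S2) gives the conclusion of the theorem for
$(T_K,t_K)$, because $j\le K$ and $\norm{q_a}_{1/K}\le C\le K$. This is
excluded. So we may assume $\lambda_K>0$ for all indices.

Choose $\theta_{K,j+1}\in T_K$ such that
$h_K=H_{K,\theta_{K,j+1}}/\lambda_K$ satisfies $\frac12\le|h_K|_r\le1$. By
Lemma~\ref{lem:normal},
\[
 h_K=\sum_{\alpha\in E}\beta_{K,\alpha}\,U_\alpha(\cdot,\theta_{K,j+1},\xi_K),
\]
where $\beta_{K,\alpha}$ is the coefficient of $x^\alpha$ in $h_K$. The vectors
$\beta_K\in\R^E$ are bounded because $|h_K|_r\le1$. They are bounded away from
zero because $|h_K|_r\ge\frac12$. Pass to a subsequence with
$\beta_K\to\beta\ne0$. Introduce new variables $\xi'=(\xi,\theta',\beta')$ and
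set
\[
 \xi'_K=(\xi_K,\theta_{K,j+1},\beta_K-\beta)\to0,\qquad
 G_{j+1}(x,\xi')=\sum_{\alpha\in E}(\beta_\alpha+\beta'_\alpha)U_\alpha(x,\theta',\xi).
\]
Then $G_{j+1}(\cdot,\xi'_K)=h_K$. The series $G_{j+1}(\cdot,0)$ is nonzero,
since its coefficients on $E$ form the vector $\beta$. It is the
coefficientwise limit of the $h_K$, so it avoids $\Sigma_j$. Its initial
exponent $\alpha_{j+1}$ therefore lies outside $\Sigma_j$.

Add $f_{K,\theta_{K,j+1}}$ to the generators, and regard the earlier series as
functions of $\xi'$. By (S2), the series $\lambda_Kh_K=H_{K,\theta_{K,j+1}}$ is
$(C+1)$-generated. Together with (S3), this shows that
\begin{equation}\label{eq:gen}
 \lambda_KG_a(\cdot,\xi'_K)\text{ is $(C+1)$-generated for all }a\le j+1 .
\end{equation}

\emph{A new remainder.} Apply Lemma~\ref{lem:division} with
$\zeta=(\theta,\xi')$ and a radius $r'\le r$. We obtain
$H=\sum_{a\le j+1}Q_aG_a+H'$, and (S1) holds with $H'$ in place of $H$. For
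large $K$ and all $\theta\in T_K$,
\[
 |t_K(\theta)Q_a(\cdot,\theta,\xi'_K)|_{r'}\le C'\lambda_K,\qquad
 |H'_{K,\theta}|_{r'}\le C'\lambda_K .
\]
The second bound says that the new supremum is at most $C'\lambda_K$. So
\eqref{eq:gen} gives (S3) with a larger constant. Moreover,
\[
 f_{K,\theta}-H'_{K,\theta}=(f_{K,\theta}-H_{K,\theta})
 +\sum_{a\le j+1}\frac{t_K(\theta)Q_a(\cdot,\theta,\xi'_K)}{\lambda_K}
 \cdot\lambda_KG_a(\cdot,\xi'_K).
\]
The first bound, \eqref{eq:gen} and submultiplicativity now give (S2), again
with a larger constant. This is a stage of length $j+1$.

Repeating the step produces an infinite sequence in $\N^d$ with
$\alpha_b\notin\alpha_a+\N^d$ for all $a<b$. Dickson's lemma states that no
such sequence exists. This contradiction proves Theorem~\ref{thm:spanner}. \qed

\section{Proofs for Section~\ref{sec:budget}}\label{app:budget}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
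First let $m=1$.

\emph{A cover that does not depend on the data.} Apply
Theorem~\ref{thm:spanner} to
$f(x,\theta,\theta')=g_\theta(x)-g_{\theta'}(x)$, centered at each point of
$X\times\Theta^2$. Around that point take the open cube of radius $1/(2K)$.
Finitely many of these cubes cover $X\times\Theta^2$. Write them as
$B_b\times V_b$ with $B_b\subset\R^d$, and call their constants $K_b$.
Partition $X$ into finitely many \emph{cells}, according to which of the $B_b$
contain a point.

\emph{The moments.} Fix $D$, an integer $k\ge0$ and $\eta>0$. Let
$\theta^\circ$ minimize $L_D$, and put $t(\theta)=(L_D(\theta)+\eta)^{-1/2}$.
For each $b$, consider the set of pairs $(\theta,\theta^\circ)\in V_b$ with
$\theta\in\Theta$. If it is nonempty, Theorem~\ref{thm:spanner} with this $t$
gives parameters $\theta_{b,1},\dots,\theta_{b,K_b}$. Define vectors in $\R^N$ by
\[
 \phi_{b,0}(i)=t(\theta^\circ)\bigl(g_{\theta^\circ}(x_i)-y_i\bigr),\qquad
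 \phi_{b,a}(i)=t(\theta_{b,a})\bigl(g_{\theta_{b,a}}(x_i)-g_{\theta^\circ}(x_i)\bigr).
\]
Each has mean square at most $4$, by the triangle inequality and the
optimality of $\theta^\circ$. Let $c$ be a probability vector that gives the
same mean as the uniform weights to each vector
\begin{equation}\label{eq:tests}
 i\longmapsto\mathbf 1[x_i\in Z]\;x_i^\alpha\,\phi_{b,a}(i)\,\phi_{b,a'}(i),
\end{equation}
where $Z$ is a cell, $|\alpha|\le k$ and $0\le a,a'\le K_b$. There are at most
$C_1(k+1)^d$ such vectors, and $C_1$ depends only on the cover.

\emph{The error.} Fix $\theta$ and a cell $Z$. Choose $x\in Z$ and a cube that
contains $(x,\theta,\theta^\circ)$. Then $Z\subseteq B_b$. Write $K=K_b$. For
$x_i\in Z$,
\[
 t(\theta)\bigl(g_\theta(x_i)-y_i\bigr)=\sum_{a=0}^Kq_a(x_i)\phi_{b,a}(i).
\]
Here $q_0=t(\theta)/t(\theta^\circ)\le1$, and every $q_a$, expanded at the
center of $B_b$, has $\norm{q_a}_{1/K}\le K$. Square this identity. On $B_b$,
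each product $q_aq_{a'}$ is within $K^22^{-k}$ of its Taylor polynomial of
degree $k$. The polynomial terms have the same weighted sum over $Z$ for $c$ as
for the uniform weights. The remainder at $x_i$ has modulus at most
\[
 K^2(K+1)2^{-k}\sum_{a=0}^K\phi_{b,a}(i)^2 .
\]
By \eqref{eq:tests} with $\alpha=0$, this bound also has the same weighted sum
over $Z$ in both cases. That sum is at most $4K^2(K+1)^22^{-k}$. Adding over
the cells gives
\begin{equation}\label{eq:relative}
 |F_c(\theta)-L_D(\theta)|\le C_22^{-k}\bigl(L_D(\theta)+\eta\bigr),
\end{equation}
where $C_2$ depends only on the cover.

\emph{Several outputs.} For general $m$, carry out this construction for each
output coordinate, with its own scalar loss and its own minimizer. Take the
largest of the constants. In a network every coordinate is the one-output
network with the same body, so the constants do not depend on $m$.
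Carath\'eodory's theorem gives one vector $c$ that matches all $m$ families
\eqref{eq:tests} and has support at most $1+C_1m(k+1)^d$. Summing
\eqref{eq:relative} over the outputs gives the same inequality with $m\eta$ in
place of $\eta$.

The probability vectors with this support bound form a compact set. Let
$\eta\to0$ along a sequence on which $c$ converges, and take
$k=\lceil\log_2(3C_2/\eps)\rceil$. This proves the approximation. It implies
$L_D(A(F_c))\le\frac{1+\eps/3}{1-\eps/3}\Lstar\le(1+\eps)\Lstar$.
\end{proof}

\subsection{Locations with no short dependence}

\begin{lemma}\label{lem:spread}
There is a constant $C_d>0$ with the following property. Let $1\le J\le N_0$,
and put
\[
 t=\lceil J^{1/d}\rceil,\qquad \beta=\exp\bigl(-C_dJ^{1/d}\log(eN_0/J)\bigr).
\]
There are $u_1,\dots,u_{N_0}\in X$ such that:
\begin{itemize}\setlength{\itemsep}{1pt}
\item[(a)] for some $J$ monomials of degree at most $dt$, the evaluation
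matrix at any $J$ of the points has determinant of modulus at least $\beta^J$;
\item[(b)] every $z\in\R^{N_0}$ with $|\supp z|\le J$ satisfies
$\max_{|\alpha|\le2dt}|\sum_iz_iu_i^\alpha|\ge\beta\norm z_\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Determinants.} For $j\le J$, put $t_j=\lceil j^{1/d}\rceil$. Choose $j$
monomials with all exponents below $t_j$, and list them in increasing
lexicographic order as a vector $\mathbf p_j(u)$. Let $V_j$ be the determinant
of the values of $\mathbf p_j$ at $j$ points.

If $u$ is uniform on $[-1,1]$, then $\E|u-z|^{-1/2}\le2$ for every complex $z$.
By H\"older's inequality, a monic polynomial $q$ of degree at most $t_j$ has
$\E|q|^{-1/(2t_j)}\le2$. Now let $q$ have $d$ variables, exponents at most
$t_j$, and lexicographically leading coefficient $a\ne0$. Integrating one
variable at a time gives $\E|q|^{-1/(2t_j)}\le2^d|a|^{-1/(2t_j)}$. As a
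polynomial in its last point, $V_j$ has leading coefficient equal to the minor
formed by the first $j-1$ monomials and points, when that minor is nonzero.
Induction on the size of this minor gives $\E|V_j|^{-1/(2t_j)}\le2^{dj}$ for
independent uniform points.

Draw $N_0$ such points. We use Markov's inequality and
$\binom{N_0}j\le(eN_0/j)^j$. Except with probability at most
$\sum_{j\ge1}4^{-j}<1$, every $j\le J$ and every set of $j$ points satisfy
\begin{equation}\label{eq:vander}
 |V_j|^{1/j}\ge(2^{d+2}eN_0/j)^{-2t_j}.
\end{equation}
Fix such points. The case $j=J$ gives (a).

\emph{The Hankel recursion.} Rescale $z\ne0$ and reorder the points so that
$1=|z_1|\ge|z_2|\ge\cdots$, with $z_{J+1}=0$. Let $\eta$ be the maximum in (b).
Let $j_0\ge1$ be the first index with $|z_{j_0+1}|\le\eta$. For $j\le j_0$,
consider the matrix
\[
 \sum_{i\le j}z_i\,\mathbf p_j(u_i)\mathbf p_j(u_i)^\top .
\]
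Its determinant is $V_j^2\prod_{i\le j}z_i\ne0$. Each entry is a moment of $z$
of degree at most $2dt$, minus the terms with $i>j$. So each entry has modulus
at most $\eta+J|z_{j+1}|$. Put
\[
 \mu_j=\frac1j\sum_{i\le j}\log\frac1{|z_i|},\qquad
 b_j=4t_j\log(2^{d+2}eN_0/j)+\log(2J^2).
\]
Hadamard's inequality and \eqref{eq:vander} give
\[
 \max\{\eta,|z_{j+1}|\}\ge e^{-\mu_j-b_j}.
\]
For $j<j_0$ the maximum is $|z_{j+1}|$, so $\mu_{j+1}\le\mu_j+b_j/(j+1)$. For
$j=j_0$ it is $\eta$. Since $\mu_1=0$,
\[
 \log\frac1\eta\le\max_{j\le J}b_j+\sum_{j<J}\frac{b_j}{j+1}
 \le C_dJ^{1/d}\log(eN_0/J).
\]
For the last step, write $\log(eN_0/j)=\log(eN_0/J)+\log(J/j)$. Then use
$j^{1/d}\log(J/j)\le dJ^{1/d}$, together with
$\sum_{j\le J}j^{1/d-1}(1+\log(J/j))=O_d(J^{1/d})$ and
$\log^2(2J)=O_d(J^{1/d})$.
\end{proof}

\subsection{Labels that gain a factor \texorpdfstring{$m$}{m}}

\begin{lemma}\label{lem:labels}
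Let $J=\lceil2n/m\rceil\le N_0$ and $N=mN_0$, and let $t,\beta$ be as in
Lemma~\ref{lem:spread}. There is a design of size $N$ such that every $\nu$
with $\norm\nu_1=1$ and $|\supp\nu|\le n$ satisfies
\[
 \mathcal M(\nu):=\max_{l\le m,\ |\alpha|\le2dt}
 \Bigl|\sum_{i=1}^N\nu_iv_{il}u_i^\alpha\Bigr|
 \ \ge\ \eta:=\frac{\beta^4}{3000N^7}.
\]
\end{lemma}

\begin{proof}
Use each location $u_i$ of Lemma~\ref{lem:spread} exactly $m$ times. Its $m$
vectors are the columns of $Y_i=I_m+U_i/(2m)$, where all entries of all the
matrices $U_i$ are independent and uniform on $[-1,1]$. The columns have norm
at most $\frac32$. In this proof $i$ indexes locations, and $\nu$ is split into
blocks $\nu_i\in\R^m$. Then
\[
 \mathcal M(\nu)=\max_{|\alpha|\le2dt}\Bigl\|\sum_iu_i^\alpha Y_i\nu_i\Bigr\|_\infty,
 \qquad
 \tfrac12\norm{\nu_i}_\infty\le\norm{Y_i\nu_i}_\infty\le\tfrac32\norm{\nu_i}_\infty .
\]

\emph{A violating vector uses many locations.} Suppose $\mathcal M(\nu)<\eta$.
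Let $I$ index the $J$ blocks of largest sup norm, and let $\tau$ be the
smallest of these $J$ norms. The largest is at least $1/N$. So for some $l$,
the vector $z_i=(Y_i\nu_i)_l\mathbf 1[i\in I]$ has $\norm z_\infty\ge1/(2N)$.
Lemma~\ref{lem:spread}(b) gives $\beta/(2N)\le\eta+\frac32N\tau$. Hence
$\tau\ge\tau_0:=\beta/(6N^2)$.

Let $\mathcal V$ be the set of admissible $\nu$ that have at least $J$ blocks
of sup norm at least $\tau_0$. This set does not depend on the $U_i$. It
contains an $(\eta/2)$-net for $\norm\cdot_1$ with at most $(5N/\eta)^n$ points,
by the volume bound on each support. The function $\mathcal M$ is
$\frac32$-Lipschitz. It therefore suffices to make $\mathcal M\ge2\eta$ on the net.

\emph{A union bound.} Fix a point of the net and a set $I$ of $J$ such blocks.
Condition on $U_i$ for $i\notin I$. The $mJ$ variables $(Y_i\nu_i)_l$ with
$i\in I$ are independent, and each has density at most $m/\tau_0$. For each
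$l$, the $J$ moments from Lemma~\ref{lem:spread}(a) are an affine image of $J$
of these variables, with determinant of modulus at least $\beta^J$. Thus
\[
 \Pr\bigl(\mathcal M(\nu)<2\eta\bigr)
 \le\Bigl(\frac{4\eta m}{\tau_0\beta}\Bigr)^{mJ}
 \le\Bigl(\frac{24\eta N^3}{\beta^2}\Bigr)^{2n}.
\]
The sum over the net is at most $(2880\,\eta N^7/\beta^4)^n<1$.
\end{proof}

\subsection{Assembly}

\begin{lemma}[A neuron detects moments]\label{lem:detect}
Let $\sigma$ be real-analytic and nonconstant. There are $C,\gamma>0$,
depending only on the body, such that for every design, every $\nu$ with
$\norm\nu_1=1$, every $l$ and all $j\ge|\alpha|$,
\[
 |\sigma_j|\,\Bigl|\sum_i\nu_iv_{il}u_i^\alpha\Bigr|\le C^{j+1}\Delta(\nu)^\gamma .
\]
\end{lemma}

\begin{proof}
With $\psi$ from Lemma~\ref{lem:path}, put
\[
 \Psi(a,\mathbf w,b)=\sum_i\nu_iv_{il}\,\psi\bigl(a\,\sigma(s\,\mathbf w\cdot u_i+b)\bigr).
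\]
This function is holomorphic and bounded on a polydisc of radius $r_0\le\rho$
about the origin. The radius and the bound depend only on the body. At the
real points of the polydisc, $|\Psi|\le\Delta(\nu)$.

The two-constants theorem, applied to half-discs, gives an absolute
$\gamma_0>0$ with the following property. If a holomorphic function on
$|z|<r_0$ is bounded by $1$, and by $\tau\le1$ on the real diameter, then it is
bounded by $\tau^{\gamma_0}$ on $|z|\le r_0/2$. Apply this to the $d+2$
variables in turn. It gives $|\Psi|\le C_0\Delta(\nu)^\gamma$ on the polydisc
of radius $r_0/2$, with $\gamma=\gamma_0^{d+2}$. By Cauchy's estimate, the
coefficient of $a\,\mathbf w^\alpha b^{j-|\alpha|}$ has modulus at most
$C_0(2/r_0)^{j+1}\Delta(\nu)^\gamma$. By \eqref{eq:extract}, this modulus is at
least $|\psi'(0)|s^j$ times the left side of the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
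Put $J=\lceil2n/m\rceil$. For a constant $\Lambda\ge1$ to be chosen, let
\[
 k=\lceil\Lambda(J^{1/d}+\log m)\rceil,\qquad N_0=4(k+1)^d\ge J,\qquad N=mN_0 .
\]
Take the design of Lemma~\ref{lem:labels}. Every admissible $\nu$ has a moment
of modulus at least $\eta$ with $|\alpha|\le2dt$. Apply Lemma~\ref{lem:detect}
to it, choosing $j\in\{|\alpha|,|\alpha|+1\}$ by \eqref{eq:coeff}. This gives
$\log(1/\delta_n)\le C_1(J^{1/d}+\log(1/\eta))$. Inserting the values of
$\eta$ and $\beta$, we obtain
\[
 \log\frac{2^{10}m^3B^5N}{\delta_n^4}
 \le C_2\Bigl(J^{1/d}\log\frac{ek}{J^{1/d}}+\log m+\log(ek)\Bigr)
 \le3C_2\,\frac{\log(e\Lambda)}{\Lambda}\,k .
\]
Here $C_1$ and $C_2$ depend only on the body. The last step uses
$k\ge\Lambda J^{1/d}\ge\Lambda$ and $k\ge\Lambda\log m$, and the fact that
$\log(ex)/x$ decreases for $x\ge1$. Choose $\Lambda$ so that the right side is
at most $k\log4$. Then \eqref{eq:cancel} holds, and $\Fw(g,n)\ge1+8^{-k}$.
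Since $J\le2n/m+1$, this is the first claim.

If $\Fw(g,n)\le1+\eps$ and $\eps\le(2m)^{-2C}$, the first claim gives
$C(n/m)^{1/d}\ge\frac12\log(1/\eps)$. This is the second claim.
\end{proof}

\begin{remark}[GELU]\label{rem:gelu}
GELU has $\sigma_1=\frac12$ and
$|\sigma_{2i+2}|=(\sqrt{2\pi}\,2^i\,i!\,(2i+1))^{-1}$ for $i\ge0$. Using these
values in place of \eqref{eq:coeff} adds $O(J^{1/d}\log(eJ))$ to the bound on
$\log(1/\delta_n)$. The same proof then works with
$k=\lceil\Lambda(J^{1/d}\log(eJ)+\log m)\rceil$. It gives
$\nstar(g,\eps)\ge cm\bigl(\log(1/\eps)/\log\log(1/\eps)\bigr)^d$ for
$\eps\le(2m)^{-C}$.
\end{remark}

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

Let $\mathcal F$ be the class of functions $\R^2\to\R$ computed with the given
activation and hidden widths, and with unrestricted parameters. It is closed
under rotations of the input and under scalar multiplication. There is $M\ge1$,
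depending only on the widths, such that each $f\in\mathcal F$ is affine on
every open cell of some arrangement of at most $M$ lines. Indeed, each neuron
adds at most one line for each cell of the arrangement built so far.

\paragraph{The error curve.} Let $u$ be uniform on the unit circle. For
$0<s\le1$, put
\[
 e(s)=\inf_{f\in\mathcal F}\Pr\bigl[f(su)\ne1\text{ or }f(u)\ne0\bigr].
\]
Clearly $e(1)=1$. The function
\[
 \frac{\sigma(x_1+2s)-\sigma(x_1+s)-\sigma(x_1-s)+\sigma(x_1-2s)}{(1-a)s}
\]
equals $1$ for $|x_1|\le s$ and $0$ for $|x_1|\ge2s$. It is nonnegative, so
later layers can pass it on unchanged. Hence it lies in $\mathcal F$, and
$e(s)\to0$ as $s\to0$.

To prove continuity, fix $s<s'$ and $f\in\mathcal F$. Consider a line
$\{x:x\cdot v=b\}$ with $\norm v=1$ and $b\ge0$. It meets the segment
$[su,s'u]$ only if $u\cdot v\in[b/s',b/s]\cap[0,1]$. This interval has length
at most $1-s/s'$, so the event has probability $O(\sqrt{1-s/s'})$. If no line
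of the arrangement meets the segment, then $su$ and $s'u$ lie in the same open
cell. On that cell, either $f$ is identically $1$ or the set $\{f=1\}$ lies in
a line. So, apart from finitely many such $u$, we have $f(su)=1$ if and only if
$f(s'u)=1$. Therefore $|e(s)-e(s')|=O(M\sqrt{1-s/s'})$.

By the intermediate value theorem, some $s\in(0,1)$ has $0<e(s)<1/(n+1)$. Fix
this $s$, and fix $f_0\in\mathcal F$ whose error probability is below $1/(n+1)$.

\paragraph{The examples.} Let $Q>12M/e(s)$ be an integer. Let $S$ consist of
$Q$ equally spaced points of the circle of radius $s$, labelled $1$, and $Q$
equally spaced points of the unit circle, labelled $0$.

A uniformly random rotation of $f_0$ errs at any given point of $S$ with
probability below $1/(n+1)$. So any $n+1$ points of $S$ are fitted by some
member of $\mathcal F$.

Suppose that some $f\in\mathcal F$ fits all of $S$. Its lines cut each circle
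into at most $2M$ open arcs. An arc of normalized length above $3/Q$ contains
three points of $S$ with the same label. They are not collinear, so $f$ is
constant on their cell and is correct on the whole arc. The remaining arcs of
the two circles have total normalized length at most $12M/Q<e(s)$. This
contradicts the definition of $e(s)$.

\paragraph{Bounded parameters.} For each subset of $S$ of size at most $n+1$,
choose a network that fits it. In each of these finitely many networks, replace
$W_j$ by $tW_j$ and $b_j$ by $t^jb_j$, for $1\le j\le L+1$. Since $\sigma$ is
positively homogeneous, the output is multiplied by $t^{L+1}$. For small $t>0$,
all parameters lie in $[-\rho,\rho]$.

Multiply the labels of $S$ by $t^{L+1}$. Pad the inputs and labels with zeros
to dimensions $d$ and $m$. Any $n+1$ of the resulting examples are realizable
by $g$. The whole set is not, because $\mathcal F$ is closed under scalar
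multiplication. Lemma~\ref{lem:helly} completes the proof. \qed

\end{document}
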